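# The exact storage cost of deep pipelines in the Conjugate Gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep pipelined Conjugate Gradient method p($l$)-CG hides each global reduction behind $l$ matrix-vector products (SPMVs), at the price of storage that grows linearly in $l$. This work determines how much of that storage is necessary. We consider deterministic methods in exact arithmetic that use only SPMVs, linear combinations, and dot products delayed by $l\ge1$ SPMVs. Such a method *keeps pace* with p($l$)-CG if, for every $k$, its $A$-norm error after $k+l$ SPMVs is at most that of the $k$-th CG iterate.

When an upper bound on $\|A\|$ is given, three vectors besides the right-hand side are necessary and sufficient to keep pace, for every $l$. Without such a bound the minimum is exactly $2l+4$. If each CG iterate itself must be recoverable by $d<2l$ further SPMVs, the main loop needs exactly $3+\lceil(2l+1)/(d+1)\rceil$ vectors. Finally, a regularized form of the three-vector method retains the Chebyshev convergence bound, up to a prescribed tolerance, when its vector operations are rounded to logarithmically many bits and its scalar recurrences are exact.

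## 1. Introduction

The Conjugate Gradient (CG) method [13] solves a symmetric positive definite (SPD) system $Ax=b$ with one SPMV and two dot products per iteration, and it stores four vectors. On a large parallel machine the dot products dominate the run time, because each one requires a global reduction.

Many reformulations address this cost. Van Rosendale [18] delayed the use of the dot products by carrying powers of $A$ applied to the residual and the search direction. The $s$-step methods [3] group the reductions of several iterations. Pipelined CG [10] and its predict-and-recompute variants [1] overlap a reduction with one SPMV. Cornelis, Cools and Vanroose [6] introduced p($l$)-CG, which overlaps it with $l$ SPMVs. Counting the solution but not $b$, their method stores $3l+4$ vectors, and its stabilized successor [4, 5] stores $\max(4l+2,8)$.

Every deep pipelined variant with one SPMV per iteration that we know of has storage proportional to $l$. We ask whether this is unavoidable. The Faber–Manteuffel theorem [7] characterizes short recurrences when dot products are available at once, but we are not aware of any storage lower bound when they arrive late.

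The answer depends on whether a single number is known. Given any $\Lambda\ge\|A\|$, a pipeline of arbitrary length runs in three vectors, with less vector work than classic CG. In exact arithmetic its error never exceeds that of p($l$)-CG after the same number of SPMVs. Without $\Lambda$, the same guarantee costs exactly $2l+4$ vectors. We also find the exact trade-off between storage and the number $d<2l$ of SPMVs spent on extracting the CG iterate when the iteration stops. For example, five vectors suffice in the main loop when $d=l$. The lower bounds are worst-case statements for the deterministic model of Section 4.1.

Several ingredients have precedents.

- Golub and Kent [11] obtain Lanczos coefficients from the residuals of another iteration.
- Lagged step lengths define the gradient methods with retards [9].
- Multiplying a Lanczos residual polynomial by a second polynomial underlies Bi-CGSTAB [17].
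- Horner-type recovery from a few stored Krylov vectors is used in [16].
- Our rounding error analysis uses modified moments in the manner of Knizhnerman [14], Fischer [8], and Chen and Trogdon [2].

Section 2 derives the three-vector method, and Section 3 lists its costs. Section 4 proves the storage theorems. Section 5 treats rounding errors in the vector operations, and Section 6 concludes.

## 2. From p($l$)-CG to a pipeline with three vectors

Throughout, $A$ is $n\times n$ and SPD, $l\ge1$, and the initial guess is zero. We write $\Pi_j$ for the real polynomials in $t$ of degree at most $j$, with $\Pi_{-1}=\{0\}$. Put $\mu(f)=(f(A)b,b)$ and $\mu_j=\mu(t^j)$. The grade $n_0$ is the dimension of the full Krylov space of $A$ and $b$.

### 2.1. Brief recapitulation of CG and p($l$)-CG

The following facts are standard [15]. The CG iterate, residual and search direction are $x_k=\chi_k(A)b$, $\phi_k(A)b$ and $\psi_k(A)b$. Here $\phi_k=1-t\chi_k$, $\phi_0=1$, $\psi_{-1}=0$, $\beta_0=0$, and

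$$
\psi_k=\phi_k+\beta_k\psi_{k-1},\quad \phi_{k+1}=\phi_k-\alpha_kt\psi_k,\quad
\alpha_k=\frac{\mu(\phi_k^2)}{\mu(t\psi_k^2)},\quad \beta_{k+1}=\frac{\mu(\phi_{k+1}^2)}{\mu(\phi_k^2)}. \tag{2.1}
$$

For $k\le n_0$ the polynomial $\phi_k$ has degree $k$ and is $\mu$-orthogonal to $\Pi_{k-1}$. Its coefficients are rational functions of $\mu_0,\dots,\mu_{2k-1}$. The polynomial $\chi_k$ is the unique minimizer over $\Pi_{k-1}$ of

$$
\|x-f(A)b\|_A^2=\|x\|_A^2+\mu(tf^2-2f). \tag{2.2}
$$

Let $v_0,v_1,\dots$ be the Lanczos vectors. Let $T_j$ be the Lanczos matrix of order $j$, with diagonal $\gamma_0,\gamma_1,\dots$ and off-diagonal $\delta_0,\delta_1,\dots$. Then

$$
\alpha_0^{-1}=\gamma_0,\qquad \alpha_k^{-1}=\gamma_k-\alpha_{k-1}\delta_{k-1}^2,\qquad \beta_{k+1}=(\alpha_k\delta_k)^2. \tag{2.3}
$$

Order the entries as $\gamma_0,\delta_0,\gamma_1,\delta_1,\dots$. Then

$$
\mu_{2j+1}/\mu_0=(\delta_0\cdots\delta_{j-1})^2\gamma_j+\cdots,\qquad
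\mu_{2j+2}/\mu_0=(\delta_0\cdots\delta_j)^2+\cdots, \tag{2.4}
$$

where the omitted terms involve only entries that precede $\gamma_j$ and $\delta_j$, respectively.

The p($l$)-CG method applies $A$ to auxiliary vectors $P_l(A)v_j$, where $P_l$ is a fixed polynomial of degree $l$. These vectors obey a three-term recurrence. The storage goes into converting them back to the $v_j$ through a transformation matrix $G$ with $2l+1$ diagonals. The iterate $x_k$ can be formed after $k+l$ SPMVs [6].

### 2.2. Deriving the three-vector method

We drop the conversion. If the fixed polynomial equals one at the origin and is bounded by one on the spectrum, leaving it in the residual does no harm. The task is then to obtain the CG coefficients without the vectors $v_j$.

Let $\Lambda\ge\|A\|$. Let $C_j(t)$ be the Chebyshev polynomial of the first kind of degree $j$, evaluated at $1-2t/\Lambda$. Put

$$q=l+1,\qquad Q=C_q .$$

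The $C_j$ are the residual polynomials (2.1) of the arcsine probability measure $\omega$ on $[0,\Lambda]$. The corresponding coefficients are

$$
\alpha^\omega_0=2/\Lambda,\quad \alpha^\omega_j=4/\Lambda\ \ (j\ge1),\qquad
\beta_0^\omega=0,\quad\beta^\omega_1=\tfrac12,\quad\beta^\omega_j=1\ \ (j\ge2).
$$

> **Algorithm 1. Three-vector pipelined CG.** Input: $A,b,l,\Lambda$.
>
> Set $y_0=s_{-1}=0$. For $i=0,1,\dots$:
>
> 1. $z_i:=b-Ay_i$ (no SPMV is needed for $i=0$).
> 2. Start one reduction for $\rho_i:=(z_i,z_i)$ and $\pi_i:=(z_i,s_{i-1})$.
> 3. If $i\ge l$, wait for $\rho_{i-l},\pi_{i-l}$ and process them as in Lemma 2.1.
> 4. Set $(a_i,c_i):=(\alpha_i^\omega,\beta_i^\omega)$ if $i<q$, and $(a_i,c_i):=(\alpha_{i-q},\beta_{i-q})$ otherwise.
> 5. $s_i:=z_i+c_is_{i-1}$ and $y_{i+1}:=y_i+a_is_i$.

**Lemma 2.1.** *Let $1\le j\le n_0$ and $a_0,\dots,a_{j-1}>0$. Once the earlier dot products have been processed, $\rho_j$ and $\pi_j$ determine $\gamma_{j-1}$ and $\delta_{j-1}$, and hence $\alpha_{j-1}$ and $\beta_j$, by scalar operations.*

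*Proof.* We maintain the coordinates $\hat z_j,\hat s_j$ of $z_j,s_j$ in the basis $v_0,\dots,v_j$. They have the same last entry $g_j$, and $\hat z_0=\hat s_0=\sqrt{\rho_0}$.

Let $T_j^\circ$ be $T_j$ with the unknown entry $\gamma_{j-1}$ replaced by zero, and put

$$
u^\circ=\hat z_{j-1}-a_{j-1}T_j^\circ\hat s_{j-1},\qquad u=\hat z_{j-1}-a_{j-1}T_j\hat s_{j-1}.
$$

Since $z_j=z_{j-1}-a_{j-1}As_{j-1}$, the Lanczos relation gives

$$
\hat z_j=(u,g_j),\qquad g_j=-a_{j-1}\delta_{j-1}g_{j-1},\qquad \hat s_j=\hat z_j+c_j(\hat s_{j-1},0).
$$

In particular $g_{j-1}\neq0$, by induction. From $\pi_j=u^T\hat s_{j-1}$ and $\rho_j=\|u\|^2+g_j^2$ we obtain

$$
\gamma_{j-1}=\frac{(u^\circ)^T\hat s_{j-1}-\pi_j}{a_{j-1}g_{j-1}^2},\qquad
\delta_{j-1}=\frac{\sqrt{\rho_j-\|u\|^2}}{a_{j-1}|g_{j-1}|}. \tag{2.5}
$$

Now apply (2.3). ∎

**Theorem 2.2.** *Let $\|A\|\le\Lambda$ and $0\le k\le n_0$. In exact arithmetic Algorithm 1 forms $y_{k+q}$ after $k+l$ SPMVs, and*

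$$
x-y_{k+q}=Q(A)(x-x_k).
$$

*Hence its $A$-norm error, Euclidean error and residual norm are at most those of $x_k$.*

*Proof.* Lemma 2.1 with $j=i-l$ shows inductively that the coefficients in line 4 are available when needed. The first $q$ iterations give $z_q=Q(A)b$, and $c_q=0$ gives $s_q=z_q$. From then on the recurrences are those of (2.1). Therefore

$$z_{q+k}=(Q\phi_k)(A)b,\qquad s_{q+k}=(Q\psi_k)(A)b.$$

Multiply the first identity by $A^{-1}$ and use $|Q|\le1$ on $[0,\Lambda]$. The vector $y_{k+q}$ is formed in iteration $k+l$. ∎

**Remark 2.3. Stopping criterion.** The bound $\|b-Ay_{k+q}\|^2\le\rho_0\beta_1\cdots\beta_k$ is available in the iteration that forms $y_{k+q}$. Its right-hand side is the squared CG residual norm, so the method can stop as early as p($l$)-CG.

**Remark 2.4. Preconditioning.** Let $H$ be SPD and $\Lambda\ge\lambda_{\max}(H^{-1}A)$. Use $\rho_i=(z_i,H^{-1}z_i)$ and $s_i=H^{-1}z_i+c_is_{i-1}$, and leave $\pi_i$ unchanged. This is Algorithm 1 for $H^{-1/2}AH^{-1/2}$, and it stores four vectors.

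## 3. Implementation considerations

Algorithm 1 stores $y$, $z$ and $s$. Its scalar work is $O(l)$ per iteration. Indeed, for $j\ge q$ the vector $z_j$ is a multiple of $Q(A)v_{j-q}$, so its coordinates vanish below index $j-2q$. This is the band structure of $G$ found in [6]. Lemma 2.1 therefore needs only the last $2q+1$ entries of $\hat z_{j-1}$ and $\hat s_{j-1}$.

| Method | Dot products | Flops ($\times n$) | Vectors |
|---|---|---|---|
| Classic CG | $2$ | $10$ | $4$ |
| p-CG [10], $l=1$ | $2$ | $16$ | $7$ |
| p($l$)-CG [6] | $l+1$ | $6l+10$ | $3l+4$ |
| Stabilized p($l$)-CG [4, 5] | $l+1$ | $6l+10$ | $\max(4l+2,8)$ |
| Algorithm 1 (needs $\Lambda$) | $2$ | $9$ | $3$ |
| Section 4.2, $d=l$ (main loop) | $2$ | $12$ | $5$ |

*Table 1. Costs per iteration without preconditioning. Each method uses one SPMV per iteration, which the flop count excludes. The vector count includes the solution and excludes $b$.*

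## 4. Analysis of the storage requirements of pipelined methods

### 4.1. A model of pipelined computation

A method that uses only SPMVs and linear combinations holds vectors $f(A)b$. We describe its memory by the span of the polynomials $f$.

A *pipelined method of length $l$ with $M$ vectors* starts from $W_0=\operatorname{span}\{1\}$. In step $m=0,1,\dots$ it does the following.

1. It selects $w_m\in W_m$ and performs an SPMV, which gives $U_m=W_m+\operatorname{span}\{tw_m\}$.
2. It starts all dot products $\mu(fg)$ with $f,g\in U_m$, and receives those started in step $m-l$.
3. It retains a subspace $W_{m+1}\subseteq U_m$ with $1\in W_{m+1}$ and $\dim W_{m+1}\le M$.

Thus $b$ is stored free of charge, one register receives the SPMV, and the other $M-1$ registers carry over. All choices are arbitrary deterministic functions of the dot products received. Scalar work and scalar storage are unlimited.

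This is the communication schedule of p($l$)-CG. Algorithm 1 fits it with $M=3$: step $m$ is iteration $m+1$, and $W_m$ corresponds to $b,y_{m+1},s_m$.

A method *keeps pace* on a class of systems if, for each system and each $1\le k\le n_0$, it names at the end of step $k+l-1$ a polynomial $f\in U_{k+l-1}$ with

$$\|x-f(A)b\|_A\le\|x-x_k\|_A .$$

Write $\Pi_dU$ for the span of all products $gf$ with $g\in\Pi_d$ and $f\in U$. A method has *recovery cost $d$* if, for each $1\le k\le n_0$, we have $x_k=f(A)b$ for some $f\in\Pi_dU_{k+l-1}$. If the iteration is stopped at that point, Horner's rule produces $x_k$ with $d$ further SPMVs. The two work vectors of this final evaluation are not counted in $M$.

**Theorem 4.1.** *Let $l\ge1$. In this model, the smallest $M$ for which a method can keep pace is*

- *(a) $3$, on the SPD systems with $\|A\|\le\Lambda$, for any given $\Lambda>0$;*
- *(b) $2l+4$, on all SPD systems.*

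**Theorem 4.2.** *Let $l\ge1$ and $0\le d<2l$. In this model, the smallest $M$ for which a method can have recovery cost $d$ on all SPD systems is*

$$
3+\Big\lceil\frac{2l+1}{d+1}\Big\rceil .
$$

*The minimum is the same on the systems with spectrum in $[1,2]$.*

### 4.2. Recovering the CG iterate

We first prove the upper bound in Theorem 4.2. The claimed value is $5$ for all $l\le d<2l$, so we may assume $d\le l$. Put $D=d+1$ and $p=\lceil(2l+1)/D\rceil$.

The method carries $t^l\phi_k$ and $t^l\psi_k$, together with $p$ accumulators that allow the factor $t^l$ to be removed.

**Formal recurrences.** Let $\mathcal F$ be the free $\mathbb R[t]$-module with basis $\mathbf e_0,\mathbf f_0$, and define

$$
\mathbf e_{k+1}=\mathbf e_k-\alpha_k\mathbf f_k,\qquad \mathbf f_{k+1}=t\mathbf e_{k+1}+\beta_{k+1}\mathbf f_k. \tag{4.1}
$$

The substitution $\mathbf e_0\mapsto1/t$, $\mathbf f_0\mapsto1$ sends $\mathbf e_k$ to $\phi_k/t$ and $\mathbf f_k$ to $\psi_k$. Let $[\mathbf u]$ be the polynomial obtained from $\mathbf u\in\mathcal F$ by substituting and discarding the term in $1/t$. Then

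$$
[\mathbf e_k]=-\chi_k,\qquad [c\,\mathbf u]-c\,[\mathbf u]\in\Pi_{d-1}\quad(c\in\Pi_d). \tag{4.2}
$$

Let $k<n_0$, so that $\beta_1,\dots,\beta_k\ne0$. By (4.1), the pair $\mathbf e_k,\mathbf f_k$ is a basis of $\mathcal F$. Also by (4.1), the submodule $\mathcal I$ generated by $t^{l+1}\mathbf e_k$ and $t^l\mathbf f_k$ does not depend on $k$. Hence, as vector spaces,

$$
\mathcal F=\mathcal N_k\oplus\mathcal I,\qquad \mathcal N_k:=\Pi_l\mathbf e_k+\Pi_{l-1}\mathbf f_k .
$$

**Lemma 4.3.** *There are $\mathbf u^1,\dots,\mathbf u^p\in\mathcal F$, depending only on $l$ and $d$, with $\mathcal F=\mathcal I+\sum_\nu\Pi_d\mathbf u^\nu$.*

*Proof.* Write $l+1=aD+r$ with $0\le r<D$. Take the first $p$ terms of the sequence

$$
\mathbf e_0,\ t^D\mathbf e_0,\ \dots,\ t^{(a-1)D}\mathbf e_0,\quad \mathbf f_0,\quad t^{aD}\mathbf e_0+t^{D-r}\mathbf f_0,\quad t^{2D-r}\mathbf f_0,\ t^{3D-r}\mathbf f_0,\ \dots
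$$

We have $p\ge a+1$. If $r>0$, then $D\le l$ and $(a+1)D<2l+1$, so the mixed term is included.

Modulo $\mathcal I$ and the multiples of the earlier terms, the first $r$ multiples of the mixed term give $t^{aD}\mathbf e_0,\dots,t^l\mathbf e_0$. Its other multiples give $t^D\mathbf f_0,\dots,t^{2D-r-1}\mathbf f_0$. Altogether we obtain $t^j\mathbf e_0$ for $j\le l$, and $t^j\mathbf f_0$ for $j<(p-a)D-r$. The last number equals $pD-l-1\ge l$. ∎

**The method.** Let $\mathbf u_k^\nu$ be the component of $\mathbf u^\nu$ in $\mathcal N_k$. The method holds

$$
W_{l+k}=\operatorname{span}\{1,\ t^l\phi_k,\ t^l\psi_k,\ [\mathbf u_k^1],\dots,[\mathbf u_k^p]\},
$$

so $M=p+3$. The first $l$ steps compute $t,\dots,t^l$ and accumulate the polynomials $[\mathbf u_0^\nu]\in\Pi_{l-1}$. Step $l+k$ takes $w_{l+k}=t^l\psi_k$.

Since $\deg w_m=m$, the two dot products $\mu(tw_m^2)$ and $\mu(t^2w_m^2)$ determine $\mu_{2m+1}$ and $\mu_{2m+2}$ from the earlier moments. Thus $\alpha_k$ and $\beta_{k+1}$ are known in step $l+k$, and (2.1) updates $t^l\phi_k$ and $t^l\psi_k$.

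For $k+1<n_0$, (4.1) gives

$$\Pi_{l-1}\mathbf f_k\subseteq\mathcal N_{k+1},\qquad \Pi_l\mathbf e_k\subseteq\mathcal N_{k+1}+\operatorname{span}\{t^l\mathbf f_k\}.$$

So $\mathbf u^\nu_{k+1}-\mathbf u^\nu_k$ is a computable multiple of $t^l\mathbf f_k$. Each accumulator is therefore updated by one AXPY with the vector $t^l\psi_k$.

**Recovery.** By Lemma 4.3 there are $c_\nu\in\Pi_d$ with $\mathbf e_{k+1}-\sum_\nu c_\nu\mathbf u_k^\nu\in\mathcal I$. As $\mathbf e_{k+1}\in\mathcal N_k$, this difference also lies in $\Pi_d\mathcal N_k$. Comparing coefficients in the basis $\mathbf e_k,\mathbf f_k$ shows that it lies in

$$\Pi_{d-1}t^{l+1}\mathbf e_k+\Pi_{d-1}t^l\mathbf f_k .$$

Now (4.2) gives $\chi_{k+1}\in\Pi_dW_{l+k}$ for all $k<n_0$. This proves the upper bound. ∎

For $d=0$ the stored space is that of Van Rosendale's look-ahead recurrences [18]. The next result shows that this space cannot be reduced.

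### 4.3. Bounding the storage from below

We allow an arbitrary fixed lag $h$, so the bound cannot be evaded by delivering the iterates later.

**Theorem 4.4.** *Let $d,h\ge0$. Suppose that a pipelined method of length $l$ with $M$ vectors satisfies $\chi_k\in\Pi_dU_{k+h}$ for every system with spectrum in $[1,2]$ and every $k\ge1$ with $k+h+d+1<n_0$. Then*

$$(M-3)(d+1)\ge2l+1 .$$

*Proof.* **Step 1: the system.** Let $b$ be the first unit vector, and let $A$ be symmetric tridiagonal of large order $n$, with $\gamma_j\in(1.4,1.6)$ and $\delta_j\in(0.1,0.2)$. The spectrum lies in $[1,2]$ by Gershgorin's theorem, and $n_0=n$.

We choose the entries while running the steps $m<n-d-1$. A moment is fixed only when an arriving dot product requires it or a higher moment. Moments are fixed in increasing order, and by (2.4) each has uncountably many possible values. We take it outside the countable field generated by the earlier moments and the coefficients of all $w_i$ selected so far. Entries that are never required are chosen arbitrarily in their ranges.

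Let $\Delta_i$ be the largest degree in $U_0+\dots+U_i$. The choice of $w_i$ uses only the dot products of steps up to $i-l-1$. Hence:

> (G) If $\nu>2\Delta_{i-l-1}$ and $\mu_\nu$ is fixed during the run, then $\mu_\nu$ is not in the field generated by $\mu_0,\dots,\mu_{\nu-1}$ and the coefficients of $w_0,\dots,w_i$.

**Step 2: a stretch in which every SPMV raises the degree.** The integers $i+1-\Delta_i$ are nonnegative and nondecreasing. They are at most $h+d+2$, because $\chi_{i-h}\in\Pi_dU_i$ has degree $i-h-1$.

Put $R=2l+2d+h+2$. If $n$ is large enough in terms of $l,d,h$, the run contains a stretch $m-l-1\le i\le m+R$ on which $i+1-\Delta_i$ has a constant value $e$. We can also require that $m\ge2l+3d+h+5$ and that at least $l$ further steps follow the stretch.

For $0\le s\le R$, the polynomial $F_s=t^{d+1}w_{m+s}$ then has degree $m+s+d+1-e$. Since $\Pi_dU_i\subseteq\Pi_dW_i+\operatorname{span}\{t^{d+1}w_i\}$, all of $\Pi_dU_m,\dots,\Pi_dU_{m+R}$ lie in

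$$
\mathcal Z=\Pi_dW_m+\operatorname{span}\{F_0,\dots,F_R\},\qquad \dim\mathcal Z\le M(d+1)+R+1. \tag{4.3}
$$

**Step 3: elements of $\mathcal Z$.** Put $k=m-h$ and $r=\max(0,\,2l+d+e-h+1)$. The space $\mathcal Z$ contains:

- (i) $1,t,\dots,t^d$;
- (ii) $\chi_k,\dots,\chi_{k+R}$;
- (iii) $F_0,\dots,F_{r-1}$;
- (iv) the last $h+d+2-e$ of the $F_s$, which are exactly those of degree greater than $k+R-1$.

The choice of $R$ makes (iii) and (iv) disjoint. We show that all these polynomials are linearly independent.

Those in (iv) have distinct degrees, which exceed all the other degrees. Those in (i) and (ii) also have distinct degrees. It therefore suffices to find $r$ linear functionals that vanish on (i) and (ii) and whose matrix on (iii) is nonsingular.

**Step 4: the functionals.** For $0\le s<r$ let

$$
j_s=m+s-2l-d-e-1,\qquad \ell_s(f)=\mu(tf\phi_{j_s}).
$$

Then $d+2\le j_s\le k-1$. Orthogonality shows that $\ell_s$ vanishes on (i). It vanishes on (ii) as well, because $t\chi_i=1-\phi_i$.

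We prove by induction on $s$ that $\det[\ell_a(F_{a'})]_{0\le a,a'\le s}\neq0$. The polynomial $tF_s\phi_{j_s}$ has degree

$$
\nu=2(m+s-l-e)+1=2\Delta_{m+s-l-1}+1 .
$$

The moment $\mu_\nu$ is fixed during the run, when the dot products of step $m+s-l$ arrive. Let $\mathbb K$ be the field in (G) for this $\nu$ and $i=m+s$. It contains the coefficients of $F_0,\dots,F_s$. Since $2j_s-1<\nu$, it also contains those of $\phi_{j_0},\dots,\phi_{j_s}$.

Every entry except $\ell_s(F_s)$ involves only moments of order less than $\nu$, and so lies in $\mathbb K$. The entry $\ell_s(F_s)$ is affine in $\mu_\nu$ over $\mathbb K$, with nonzero slope. Its cofactor is nonzero by induction. The determinant is therefore affine in $\mu_\nu$ over $\mathbb K$ with nonzero slope, and it cannot vanish because $\mu_\nu\notin\mathbb K$.

**Step 5: counting.** We conclude that

$$
\dim\mathcal Z\ge(d+1)+(R+1)+r+(h+d+2-e)\ge(R+1)+2l+3d+4 .
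$$

Comparison with (4.3) gives $M(d+1)\ge3(d+1)+2l+1$. ∎

Recovery cost $d$ implies the hypothesis with $h=l-1$, because a polynomial $f$ of degree less than $n_0$ is determined by $f(A)b$. This completes the proof of Theorem 4.2.

### 4.4. The cost of keeping pace

*Proof of Theorem 4.1(b).* Section 4.2 with $d=0$ gives a method with $2l+4$ vectors.

Conversely, suppose that a method keeps pace on all SPD systems. Let $n_0>k+l$, and let $f$ be the polynomial named in step $k+l-1$. It depends only on $\mu_0,\dots,\mu_{2k}$, and its degree is at most $k+l$.

Suppose that $j=\deg f\ge k$. Pass to the Lanczos matrix $T_{n_0}$, which has the same moments, and let $\gamma_j\to+\infty$. The matrix stays SPD. By (2.4), the moments $\mu_0,\dots,\mu_{2j}$ do not change, so neither do $f$ and $\chi_k$. However, $\mu(tf^2-2f)\to\infty$ while $\mu(t\chi_k^2-2\chi_k)$ stays fixed. By (2.2) this contradicts keeping pace.

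Hence $f\in\Pi_{k-1}$, and uniqueness of the minimizer gives $f=\chi_k$. Theorem 4.4 with $d=0$ and $h=l-1$ yields $M\ge2l+4$. ∎

*Proof of Theorem 4.1(a).* Three vectors suffice by Theorem 2.2. Suppose that $M\le2$, and put $k=l+7$.

Take two unreduced SPD tridiagonal matrices of order $k$ and norm at most $\Lambda$ that differ only in the last diagonal entry. Let $b$ be the first unit vector. The two moment functionals agree on $\Pi_{2k-2}$.

The $k$-th residual polynomials $\phi$ and $\tilde\phi$ are multiples of the two characteristic polynomials. These differ by a nonzero multiple of the characteristic polynomial of the common leading block. By strict interlacing, $\phi$ and $\tilde\phi$ are coprime.

The space $W_{k+l-1}$ depends only on $\mu_0,\dots,\mu_{2k-2}$. It is therefore the same space $\operatorname{span}\{1,w\}$ for both systems. The named polynomials $f$ and $\tilde f$ lie in $\operatorname{span}\{1,t,w,tw\}$, have degree at most $k+l$, and give exact solutions. Thus

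$$
1-tf=u+vtw=g\phi,\qquad 1-t\tilde f=\tilde u+\tilde vtw=\tilde g\tilde\phi,
$$

with $u,\tilde u\in\Pi_2$, with $v,\tilde v\in\Pi_1$, and with nonzero $g,\tilde g\in\Pi_{l+1}$. Moreover $v\ne0$, since $k>2$. Eliminating $w$ gives

$$
\zeta:=\tilde vg\phi-v\tilde g\tilde\phi=\tilde vu-v\tilde u\in\Pi_3 .
$$

Both $\zeta\tilde vg$ and $\zeta v\tilde g$ have degree at most $l+5=k-2$. Orthogonality under the common moments gives $\mu(\zeta^2)=0$, so $\zeta=0$. Then $\phi$ divides the nonzero polynomial $v\tilde g$, whose degree is at most $l+2<k$. This is impossible. ∎

## 5. Analysis of the three-vector method in finite precision arithmetic

Like p($l$)-CG, Algorithm 1 takes a square root, in (2.5), whose argument rounding errors could make negative. We show that a small regularization prevents this, and that errors then grow only polynomially, whatever the pipeline length.

Scale the problem so that $\Lambda=1$ and $\|b\|=1$. For a polynomial $f$, let $\|f\|$ be its maximum modulus on $[0,1]$. Fix an iteration count $N\ge l+2$ and a tolerance $0<\tau\le1$, and put $\theta=\tau^2/(16N)$. Let $t_1,\dots,t_N$ be the zeros of $C_N$. We run Algorithm 1 on

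$$
\tilde A=A\oplus\operatorname{diag}(t_1,\dots,t_N),\qquad \tilde b=b\oplus\sqrt{\theta/N}\,(1,\dots,1)^T. \tag{5.1}
$$

This adds $N$ entries to each of the three vectors. By Gauss–Chebyshev quadrature, the new moment functional is $\tilde\mu=\mu+\theta\omega$ on $\Pi_{2N-1}$.

Bars denote computed quantities. We assume that $\bar z_i$, $\bar s_i$ and $\bar y_{i+1}$ are formed with local errors of norm at most

$$
\varepsilon(1+\|\bar y_i\|),\qquad \varepsilon(\|\bar z_i\|+|c_i|\,\|\bar s_{i-1}\|),\qquad \varepsilon(\|\bar y_i\|+|a_i|\,\|\bar s_i\|),
$$

respectively, and that a dot product $(u,v)$ has error at most $\varepsilon\|u\|\|v\|$. Floating point arithmetic satisfies this with $\varepsilon$ equal to $O((n+N)^{3/2})$ times the unit roundoff. The scalar recurrences of Lemma 2.1, whose cost does not depend on $n$, are assumed to be exact.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Under these assumptions, if $\varepsilon\le(\tau/N)^C$, then Algorithm 1 completes $N$ iterations on (5.1) without breakdown. For $0\le k\le N-q$, the first $n$ entries $\bar x$ of $\bar y_{k+q}$ satisfy*

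$$
\|x-\bar x\|_A\le\min_{f\in\Pi_k,\ f(0)=1}\big(\|f(A)x\|_A+\tau\|f\|\,\|x\|_A\big).
$$

*In particular, with $\kappa=\Lambda/\lambda_{\min}(A)$,*

$$
\frac{\|x-\bar x\|_A}{\|x\|_A}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k+\tau .
$$

Thus $O(\log(nN/\tau))$ bits suffice for the vector operations.

### 5.1. Bounds for regularized moment functionals

Write $X\lesssim Y$ if $X\le(N/\theta)^cY$ for an absolute constant $c$. On $\Pi_{2N-1}$, Markov's inequality gives

$$
\|f'\|\le8N^2\|f\|,\qquad \|f\|\le8N^2\|tf\|. \tag{5.2}
$$

Let $k<N$. Call a linear functional $L$ on $\Pi_{2k}$ *admissible* if $L(1)\le3$, and $L(f)\ge\theta\|f\|/(8N)$ whenever $f\ge0$ on $[0,1]$. Positivity then implies $|L(f)|\le3\|f\|$ for all $f\in\Pi_{2k}$.

If $f\in\Pi_{2N-1}$ is nonnegative on $[0,1]$, its Chebyshev coefficients are at most $2\omega(f)$ in modulus. Hence $\|f\|\le4N\omega(f)$. It follows that $\omega$ is admissible, and so is every $L$ with

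$$
|L(f)-\tilde\mu(f)|\le\theta\|f\|/(8N)\qquad(f\in\Pi_{2k}). \tag{5.3}
$$

**Lemma 5.2.** *Let $L$ be admissible on $\Pi_{2k}$, and form (2.1) with $L$ in place of $\mu$.*

*(a) We have $\|\chi_j\|,\|\phi_j\|,1/L(\phi_j^2),\beta_j\lesssim1$ for $j\le k$, and $\|\psi_j\|,\alpha_j,1/\alpha_j\lesssim1$ for $j<k$.*

*(b) For $0\le i\le j<k$ and $t\in[0,1]$ we have $\|\Phi_j(t)\cdots\Phi_i(t)\|\lesssim1$, where*

$$
\Phi_j(t)=\begin{pmatrix}1-\alpha_jt&\alpha_j\beta_j\\-t&\beta_j\end{pmatrix}.
$$

*(c) Let $E$ be a linear functional with $|E(\phi_j^2)|\le\eta$ and $|E(\phi_j\psi_{j-1})|\le\eta$ for $j\le k$. Then $|E(f)|\lesssim\eta\|f\|$ on $\Pi_{2k}$.*

*Proof.* (a) Admissibility makes the denominators in (2.1) positive. Orthogonality gives $L(t\chi_j^2)=L(\chi_j)$. By (5.2),

$$\|\chi_j\|^2\lesssim L(t\chi_j^2)\le3\|\chi_j\|.$$

This bounds $\chi_j$ and $\phi_j$. Since $\phi_j(0)=1$, we have $L(\phi_j^2)\ge\theta/(8N)$, which bounds $\beta_j$.

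The formula $\psi_j=L(\phi_j^2)\sum_{i\le j}\phi_i/L(\phi_i^2)$ bounds $\psi_j$ and shows that $\psi_j(0)\ge1$. So $1\lesssim L(t\psi_j^2)\lesssim1$ by (5.2), which bounds $\alpha_j$ and $1/\alpha_j$.

(b) Let $f^*(t)$ be the result of applying $L$, in the variable $u$, to $(f(t)-f(u))/(t-u)$. Then $\|f^*\|\le3\|f'\|$ and $(tf)^*=tf^*+L(f)$. For $1\le j\le k$ put

$$
\Gamma_j=\begin{pmatrix}\phi_j&\phi_j^*\\-t\psi_{j-1}&-(t\psi_{j-1})^*\end{pmatrix}.
$$

Since $L(\phi_j)=0$ for $j\ge1$, (2.1) gives $\Gamma_{j+1}=\Phi_j\Gamma_j$. Direct computation gives $\det\Gamma_1=-L(1)$ and $\det\Phi_j=\beta_j$. Hence $\det\Gamma_j=-L(\phi_{j-1}^2)$.

By (a), $\|\Gamma_j\|$ and $\|\Gamma_j^{-1}\|$ are $\lesssim1$ on $[0,1]$. For $i\ge1$ the product in (b) equals $\Gamma_{j+1}\Gamma_i^{-1}$. The remaining factor $\Phi_0$ is bounded by (a).

(c) The case $k=0$ is immediate. For $k\ge1$ we differentiate the Gauss–Radau rule of $L_\sigma=L+\sigma E$ at $\sigma=0$. A dot denotes this derivative.

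Let $h_{2j}(\sigma)$ and $h_{2j+1}(\sigma)$ be the minima of $L_\sigma(f^2)$ and $L_\sigma(tf^2)$ over monic $f$ of degree $j$. For indices up to $2k$, these are positive and smooth near $\sigma=0$. At $\sigma=0$ the minimizers are multiples of $\phi_j$ and $\psi_j$, so

$$
\frac{\dot h_{2j}}{h_{2j}}=\frac{E(\phi_j^2)}{L(\phi_j^2)},\qquad
\frac{\dot h_{2j+1}}{h_{2j+1}}=\frac{E(t\psi_j^2)}{L(t\psi_j^2)} .
$$

Both are $\lesssim\eta$ in modulus, by (a) and the identity

$$\alpha_jt\psi_j^2=\phi_j^2+\beta_j\phi_j\psi_{j-1}-\phi_{j+1}\psi_j .$$

Let $B(\sigma)$ be the $(k+1)\times k$ lower bidiagonal matrix with entries $B_{jj}=(h_{2j+1}/h_{2j})^{1/2}$ and $B_{j+1,j}=(h_{2j+2}/h_{2j+1})^{1/2}$, indexed from zero. These entries are $\alpha_j^{-1/2}$ and $(\beta_{j+1}/\alpha_j)^{1/2}$ for $L_\sigma$. By (2.3), the matrix $J=BB^T$ has the Lanczos entries $\gamma_j,\delta_j$ of $L_\sigma$ for $j<k$. Hence, by (2.4),

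$$
L_\sigma(f)=h_0(\sigma)\,f(J(\sigma))_{00}\qquad(f\in\Pi_{2k}). \tag{5.4}
$$

The matrix $J(0)$ is unreduced and singular. It has distinct eigenvalues $0,\lambda_1,\dots,\lambda_k$, each with positive weight in (5.4). Applying (5.4) to $t(1-t)\prod_{j\ne i}(t-\lambda_j)^2$ gives $\lambda_i(1-\lambda_i)>0$.

So the spectrum of $J(0)$ lies in $[0,1]$, and $\|B(0)\|\le1$. It follows that $\|\dot J\|_F\lesssim\eta$. By the Daleckii–Krein formula [12], the derivative of $f(J)$ has Frobenius norm at most $\|f'\|\,\|\dot J\|_F$. Differentiating (5.4) and using (5.2) proves (c). ∎

### 5.2. Propagation of local rounding errors

*Proof of Theorem 5.1.* Let $Y_j,Z_j,S_j$ be the polynomials that lines 1 and 5 generate in exact arithmetic from the coefficients actually used. If $a_0,\dots,a_{i-1}>0$, the polynomials $Z_j^2$ $(0\le j\le i)$ and $Z_jS_{j-1}$ $(1\le j\le i)$ form a basis of $\Pi_{2i}$. Define $L$ on this space by

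$$
L(Z_j^2)=\bar\rho_j,\qquad L(Z_jS_{j-1})=\bar\pi_j,
$$

and put $E=L-\tilde\mu$.

As long as $L$ is admissible, the proof of Lemma 2.1 applies to the inner product $L(fg)$. The scalar recurrences then return the CG coefficients of $L$ without breakdown. Below, $\phi_j,\psi_j,\chi_j$ refer to $L$.

We show by induction on $i<N$ that

$$
|E(f)|\lesssim\varepsilon\|f\|\qquad(f\in\Pi_{2i}). \tag{5.5}
$$

Since $N/\theta\le(N/\tau)^6$, this implies (5.3) for $C$ large enough, and hence admissibility. The induction step uses only admissibility on $\Pi_{2i-2}$, and no hypothesis when $i=0$. The exponent hidden in (5.5) therefore does not grow with $i$.

**Step 1: the vectors.** For $j<i$, the deviation of $(\bar y_{j+1},\bar s_j)$ from $(Y_{j+1}(\tilde A)\tilde b,\,S_j(\tilde A)\tilde b)$ is the previous deviation multiplied by a matrix $\Phi(\tilde A)$, plus a local error. The matrices $\Phi$ are those of $\omega$ for $j<q$, and those of $L$ afterwards. By Lemma 5.2(b), all their consecutive products are $\lesssim1$.

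By Lemma 5.2(a) and (5.2), the coefficients and the polynomials $Y_j,Z_j,S_j$ involved are $\lesssim1$. So the largest deviation $X$ satisfies $X\lesssim\varepsilon(1+X)$. For $C$ large enough this gives $X\lesssim\varepsilon$. Consequently

$$
|E(Z_j^2)|,\ |E(Z_jS_{j-1})|\lesssim\varepsilon\qquad(j\le i).
$$

**Step 2: the weighted moments.** Lemma 5.2(c), applied to $\omega$ and $E$, gives

$$|E(C_m)|\lesssim\varepsilon\qquad(m\le2\min(i,q)).$$

If $i>q$, we use $Z_{q+j}=Q\phi_j$ and $S_{q+j}=Q\psi_j$. Lemma 5.2(c), applied to $L$ and the functional $f\mapsto E(Q^2f)$, gives

$$|E(Q^2C_m)|\lesssim\varepsilon\qquad(m\le2(i-q)).$$

**Step 3: removing the weight.** Let $i>q$. We have

$$4Q^2C_m=C_{m+2q}+2C_m+C_{|m-2q|}.$$

Fix $0\le m_0<2q$, and consider the sequence $(-1)^jE(C_{|m_0+2qj|})$ for $j\ge-1$ and $m_0+2qj\le2i$. By Step 2, its first two terms and all its second differences are $\lesssim\varepsilon$. Summing twice costs a factor $O(N^2)$.

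Thus $|E(C_m)|\lesssim\varepsilon$ for all $m\le2i$. The Chebyshev coefficients of $f$ are at most $2\|f\|$ in modulus, so (5.5) follows. This closes the induction. Step 1 now applies to $\bar y_N$ as well.

**Step 4: the error.** Step 1 and $|Q|\le1$ give

$$\|x-\bar x\|_A\le\|\phi_k(A)x\|_A+X,\qquad X\lesssim\varepsilon .$$

Let $f=1-tg\in\Pi_k$, so that $\|f\|\ge1$ and $\|g\|\lesssim\|f\|$. The polynomial $\chi_k$ minimizes $L(tg^2-2g)$ over $\Pi_{k-1}$. Write $\tilde x=\tilde A^{-1}\tilde b$. By (2.2), (5.5) and Lemma 5.2(a),

$$
\|\phi_k(A)x\|_A^2\le\|\phi_k(\tilde A)\tilde x\|_{\tilde A}^2\le\|f(\tilde A)\tilde x\|_{\tilde A}^2+X'\|f\|^2,\qquad X'\lesssim\varepsilon .
$$

Since $\sum_j1/t_j=-C_N'(0)=2N^2$, we have

$$
\|f(\tilde A)\tilde x\|^2_{\tilde A}\le\|f(A)x\|_A^2+2N\theta\|f\|^2=\|f(A)x\|_A^2+\tfrac18\tau^2\|f\|^2 .
$$

For $C$ large enough, $X\le\tau/2$ and $X'\le\tau^2/8$. As $\|x\|_A\ge1$, the first bound follows. For the second, take the Chebyshev residual polynomial of $[\lambda_{\min}(A),1]$, which has $\|f\|=1$. ∎

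## 6. Conclusions

In the model of Section 4.1, hiding a reduction behind $l$ SPMVs does not by itself cost any vector storage. With a bound on $\|A\|$, three vectors match the accuracy and the schedule of p($l$)-CG for every $l$, and two do not. Storage linear in $l$ is the price of having each exact CG iterate at hand, and a method that keeps pace without a norm bound is forced to produce those iterates. That price is exactly $2l+4$ vectors. It falls to $3+\lceil(2l+1)/(d+1)\rceil$ when $d<2l$ final SPMVs are allowed.

Some questions remain. For $d\ge2l$, our bounds leave open whether the minimum is four or five. Theorem 5.1 concerns only the regularized form of Algorithm 1, and it assumes exact scalar recurrences. Its exponent has not been optimized, so it does not certify any particular floating point format. No numerical experiments are reported here, and a comparison with the stabilized method of [5] in double precision is the natural next step.

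## References

[1] T. Chen and E. Carson, Predict-and-recompute conjugate gradient variants, arXiv:1905.01549.

[2] T. Chen and T. Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, arXiv:2302.14842.

[3] A. T. Chronopoulos and C. W. Gear, $s$-step iterative methods for symmetric linear systems, *J. Comput. Appl. Math.* 25 (1989).

[4] S. Cools, J. Cornelis, P. Ghysels and W. Vanroose, Improving strong scaling of the Conjugate Gradient method for solving large linear systems using global reduction pipelining, arXiv:1905.06850.

[5] S. Cools, J. Cornelis and W. Vanroose, Numerically stable recurrence relations for the communication hiding pipelined Conjugate Gradient method, arXiv:1902.03100.

[6] J. Cornelis, S. Cools and W. Vanroose, The communication-hiding Conjugate Gradient method with deep pipelines, arXiv:1801.04728.

[7] V. Faber and T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, *SIAM J. Numer. Anal.* 21 (1984).

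[8] H.-J. Fischer, On the condition of orthogonal polynomials via modified moments, *Z. Anal. Anwend.* 15 (1996).

[9] A. Friedlander, J. M. Martínez, B. Molina and M. Raydan, Gradient method with retards and generalizations, *SIAM J. Numer. Anal.* 36 (1999).

[10] P. Ghysels and W. Vanroose, Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm, *Parallel Comput.* 40 (2014).

[11] G. H. Golub and M. D. Kent, Estimates of eigenvalues for iterative methods, *Math. Comp.* 53 (1989).

[12] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[13] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952).

[14] L. A. Knizhnerman, The simple Lanczos procedure: estimates of the error of the Gauss quadrature formula and their applications, *Comput. Math. Math. Phys.* 36 (1996).

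[15] J. Liesen and Z. Strakoš, *Krylov Subspace Methods: Principles and Analysis*, Oxford University Press, 2013.

[16] M. Neuenhofen, Short-recurrence and -storage recycling of large Krylov-subspaces for sequences of linear systems with changing right-hand-sides, arXiv:1512.05101.

[17] H. A. van der Vorst, Bi-CGSTAB: a fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems, *SIAM J. Sci. Stat. Comput.* 13 (1992).

[18] J. Van Rosendale, Minimizing inner product data dependencies in conjugate gradient iteration, ICASE report, NASA Langley Research Center, 1983.
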